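\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Pc{\mathcal{P}}
\def\Sc{\mathcal{S}}
\def\Kc{\mathcal{K}}
\def\Uc{\mathcal{U}}
\def\oV{\overline V}
\def\KL{\operatorname{KL}}
\def\argmax{\operatorname{argmax}}

\title{Time-Inconsistent MDPs with Unrestricted Costs:\\ Equilibrium Existence and Sharp Conditions on Discounting}
\author{Claude}
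\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns equilibria of infinite-horizon time-inconsistent Markov decision processes when no weight function dominates the reward. Cao and Wang recently proved that a relaxed equilibrium exists on a countable state space, assuming a two-sided growth bound, two drift conditions, Lipschitz dependence on the action, and a compact action set with a cone property. We allow the reward to contain, in addition, a nonnegative cost of arbitrary growth, and we work on a Borel state space with transition densities and a Polish action space. An equilibrium exists in each of two cases. In the first, the discount function has bounded present bias, as quasi-hyperbolic functions and finite mixtures of exponentials do, and some policy has finite cost. In the second, the discount function is summable with $\delta(1)<1$, and only the cheapest action obeys a growth bound. The equilibrium can be chosen pure if the state space is countable, and it can be chosen stationary if the model is time-homogeneous. We also obtain entropy-regularized equilibria without any entropy estimate.

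We then show that the conditions on the discount function cannot be weakened. In particular, for every positive discount function without bounded present bias there is a countable-state, two-action model with nonnegative costs that has a policy of finite cost but no relaxed equilibrium. For a mixture of exponentials, existence in all such models is therefore equivalent to an atom at the largest discount factor.
\end{abstract}

\section{Introduction}

An agent who discounts non-exponentially, or whose criterion depends on the date and state from which she looks ahead, will in general want to abandon a plan that she once found optimal. Strotz \cite{Strotz} proposed to treat her successive selves as separate players and to look for a policy that each of them is willing to follow, given that the later ones do. We refer to \cite{BKM} for the control theory built on this notion of equilibrium. Since equilibria are not maximizers of a single criterion, their existence does not follow from dynamic programming.

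For discrete-time Markov decision processes (MDPs) with a finite horizon, Bayraktar and Han \cite{BH} construct pure equilibria by backward induction, for nonnegative inf-compact costs of any growth. The general infinite-horizon results known to us all restrict the size of the rewards. Ja\'skiewicz and Nowak \cite{JN} obtain randomized stationary equilibria for quasi-hyperbolic discounting, bounded rewards and Borel state spaces with transition densities. They also obtain deterministic equilibria in countable-state models. Utilities unbounded from above are treated for quasi-hyperbolic consumption models in \cite{BJN}. Bayraktar, Huang, Wang and Zhou \cite{BHWZ} cover general summable discounting on a finite state space by a vanishing-entropy argument. Zhou \cite{Zhou} uses weak-star compactness for time-inconsistent games on uncountable state spaces. We rely for that paper on the account in \cite{CW}, according to which it does not cover unbounded rewards.

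The closest work is that of Cao and Wang \cite{CW}. They consider a countable state space and rewards that depend on the evaluating time and state. The rewards of all actions are bounded above and below in terms of a weight $w$. Both $w$ and a second, larger weight satisfy a drift inequality under every action. With Lipschitz and cone conditions, they prove that regularized equilibria \cite[Theorem 3.1]{CW} and relaxed equilibria \cite[Theorem 4.1]{CW} exist.

Under exponential discounting no lower bound of this kind is needed. For nonnegative costs, compactness and semicontinuity in the action already give an optimal policy \cite{Strauch,Schal}. The difference matters whenever the controller's task is to stabilize a system, because then bad policies have infinite cost and no weight can serve all actions. The present paper determines for which discount functions this part of the classical theory survives. We consider rewards
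\[
f(s,y,a;t,x)=r(s,y,a;t,x)-\delta(s-t)\,c(s,y,a),
\]
where $r$ is controlled by a single weight and $c\ge0$ may grow arbitrarily fast. The setting of \cite{CW} is contained in the case $c\equiv0$.

Our first main result, Theorem \ref{thm:main}, gives a relaxed equilibrium in two cases. In the first, $\delta$ has \emph{bounded present bias}, meaning that
\[
\inf_k\frac{\delta(k)}{\rho^k}>0,\qquad\text{where }\rho:=\sup_k\frac{\delta(k+1)}{\delta(k)},
\]
and the only restriction on the size of $c$ is that some policy has finite cost. In the second, $\delta$ is summable with $\delta(1)<1$, and the growth bound is imposed on $\min_ac$ alone. On a countable state space the equilibrium can be chosen pure. Thus \cite[Theorem 4.1]{CW} holds with a stronger conclusion and without the second weight, the Lipschitz condition or the cone condition.

The main difficulty is that pay-offs are no longer continuous in the policy. Along an approximating sequence, cost can escape to infinity in time or in space, and the limit of the values then differs from the value of the limit. Lemma \ref{lm:envelope} supplies bounds that exclude this. In the first case, they trap the continuation costs between two multiples of the value function of the exponentially discounted problem, up to a term coming from $r$. The lower bound is as important as the upper one.

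Our second main result, Theorem \ref{thm:reg}, treats the entropy penalty as one more nonnegative cost. It yields regularized equilibria in the same generality, with no estimate of Gibbs densities. We do not study policy iteration.

Our third main result, Theorem \ref{thm:sharp}, shows that the conditions on $\delta$ are sharp in both cases. In particular, a positive discount function admits equilibria in all models with nonnegative costs if and only if it has bounded present bias (Corollary \ref{cor:iff}). Strong discounting is no substitute: existence fails for $\delta(k)=\rho_0^k/(k+1)$, however small $\rho_0>0$ is.

Several ideas are borrowed. The upper bound in the first case of Lemma \ref{lm:envelope} extends the cost-ratio bound of Kleinberg, Oren and Raghavan \cite[Theorem 2.1]{KOR} for a quasi-hyperbolic agent on a finite acyclic graph. Fixed points in a weak topology, with Mazur's theorem used to close the graph, go back to Nowak and Raghavan \cite{NR}; see also \cite{JN,Zhou}. Obtaining pure equilibria as limits of backward induction is classical \cite{FL,Harris}. Our counterexamples encode a version of Yablo's paradox \cite{Yablo}.

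Section \ref{sec:model} sets out the model and the assumptions. Section \ref{sec:exist} proves existence for the original problem, and Section \ref{sec:reg} does so for the regularized one. Section \ref{sec:sharp} contains the counterexamples.

\section{Models and preliminaries}\label{sec:model}

Let the state space $\Sc$ be a Borel subset of a Polish space, and let the action space $A$ be Polish. The set $\Pc(A)$ of probability measures on $A$ carries the weak topology, and $[a]$ denotes the point mass at $a$. The state $X$ and the action $\alpha$ are linked by
\[
\mathbb P(X_{t+1}\in dy\mid X_t=x,\ \alpha_t=a)=p(t,x,y,a)\,\mu(dy),\qquad t\in\N_0:=\{0,1,\dots\},
\]
where $\mu$ is a probability measure on $\Sc$ and $p\ge0$ is Borel. If $\Sc$ is countable, we take $\mu$ to charge every point, and this is no restriction. For a Borel function $\phi$ on $\N_0\times\Sc$ we write
\[
P^a\phi(t,x):=\int_\Sc\phi(t+1,y)\,p(t,x,y,a)\,\mu(dy).
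\]
Functions on $\Sc$ are regarded as functions on $\N_0\times\Sc$ that do not depend on time.

Let $\Pi$ be the set of \emph{relaxed feedback policies}, that is, Borel maps $\pi:\N_0\times\Sc\to\Pc(A)$. A policy is \emph{pure} if all its values are point masses, and \emph{stationary} if it does not depend on time. Under $\E^\pi_{t,x}$ the process starts from $X_t=x$, and $\alpha_s$ is drawn from $\pi(s,X_s)$. The self at $(t,x)$ has the pay-off
\begin{equation}\label{eq:J}
J^\pi(t,x):=\E^\pi_{t,x}\left[\sum_{s=t}^\infty\Big(r(s,X_s,\alpha_s;t,x)-\delta(s-t)\,c(s,X_s,\alpha_s)\Big)\right].
\end{equation}
Here $r$ is Borel and real-valued, and $c$ is Borel with values in $[0,\infty]$. The discount function $\delta:\N_0\to[0,1]$ is nonincreasing with $\delta(0)=1$. We use the conventions $0\cdot\infty=0$ and $0^0=1$. The model is \emph{time-homogeneous} if $p$ and $c$ do not depend on time and $r$ depends on $(s,t)$ only through $s-t$.

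For $\varpi\in\Pc(A)$, let $\varpi\otimes_1\pi$ be the policy that uses $\varpi$ at the current time and $\pi$ afterwards. We adopt the equilibrium notion of \cite[Definition 2.1]{CW}.

\begin{Definition}\label{def:eq}
A policy $\pi\in\Pi$ is a relaxed equilibrium if
\begin{equation}\label{eq:def}
J^{\varpi\otimes_1\pi}(t,x)\le J^\pi(t,x),\qquad\forall (t,x)\in\N_0\times\Sc,\ \varpi\in\Pc(A).
\end{equation}
\end{Definition}

\subsection{Preliminaries and assumptions}

A function $h:A\to(-\infty,\infty]$ is \emph{inf-compact} if $\{h\le L\}$ is compact for every $L\in\R$.

\begin{Assumption}[Weighted bound on $r$]\label{as:weight}
There are a Borel function $w:\Sc\to[1,\infty)$, constants $\gamma,b\ge0$ and a sequence $\eta(k)\ge0$ such that, for all arguments,
\[
|r(s,y,a;t,x)|\le\eta(s-t)\,[w(x)+w(y)],\qquad P^aw(t,x)\le\gamma w(x)+b,
\]
and $C_r:=\sum_{k\ge0}\eta(k)\big(1+\gamma^k+b\sum_{l<k}\gamma^l\big)<\infty$.
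\end{Assumption}

The weight need not tend to infinity. With $w\equiv1$, $\gamma=0$ and $b=1$, nothing is required of the transitions. If $r\equiv0$, we always take $\eta\equiv0$, so that $C_r=0$.

\begin{Assumption}[Continuity in the action]\label{as:cont}
With the other arguments fixed, $r$ is continuous in $a$, $c$ is inf-compact in $a$, and $a\mapsto p(t,x,\cdot,a)w(\cdot)$ is continuous from $A$ to $L^1(\mu)$.
\end{Assumption}

\begin{Definition}\label{def:bias}
For a positive discount function $\delta$, set
\[
\rho:=\sup_{k\in\N_0}\frac{\delta(k+1)}{\delta(k)}\in(0,1],\qquad\beta:=\inf_{k\in\N_0}\frac{\delta(k)}{\rho^k}\in[0,1].
\]
We say that $\delta$ has bounded present bias if it is positive and $\beta>0$.
\end{Definition}

\begin{Remark}\label{rm:discount}
Quasi-hyperbolic discounting, $\delta(k)=\beta\rho^k$ for $k\ge1$ with $\beta,\rho\in(0,1]$, has bounded present bias. The functions $(1+k)^{-q}$, $q>0$, do not. Consider a mixture $\delta(k)=\int z^kF(dz)$, where $F$ is a probability measure on $[0,1]$ whose support has maximum $\rho_0>0$. Then $\delta(k+1)\le\rho_0\delta(k)$ and $\delta(k)^{1/k}\to\rho_0$, so $\rho=\rho_0$. By dominated convergence, $\beta=F(\{\rho_0\})$.
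\end{Remark}

\begin{Assumption}[Discounting of the cost]\label{as:cost}
One of the following holds.
\begin{itemize}
\item[(I)] $\delta$ has bounded present bias. For each $(t,x)$, some $\pi\in\Pi$ has $J^\pi(t,x)>-\infty$. Either $r\equiv0$ or $\rho\max\{1,\gamma\}<1$.
\item[(II)] $\delta(1)<1$, $\sum_k\delta(k)<\infty$ and $\gamma<1$. There is a constant $C_c$ such that $\inf_{a\in A}c(t,x,a)\le C_cw(x)$ for all $(t,x)$.
\end{itemize}
\end{Assumption}

\begin{Remark}\label{rm:CW}
Take a model satisfying Assumptions 2.1--2.4 of \cite{CW}. Let $r$ be its reward, and put $c\equiv0$ and $\delta(k)=2^{-k}$. The growth bound and the first drift inequality of \cite{CW} give Assumption \ref{as:weight} with $\gamma<1$, and (II) is trivial. Assumption \ref{as:cont} follows from the compactness of $A$ and the Lipschitz conditions there, because $w$ is bounded by a multiple of the second weight.
\end{Remark}

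Put $\omega_k:=\gamma^kw+b\sum_{l<k}\gamma^l$. Assumption \ref{as:weight} gives
\begin{equation}\label{eq:moment}
P^a\omega_k\le\omega_{k+1},\qquad\text{and hence}\qquad\E^\pi_{t,x}[\omega_k(X_{t+n})]\le\omega_{k+n}(x).
\end{equation}
Let $R^\pi(t,x,a)$ be the expected sum of the $r$-terms in \eqref{eq:J} under $[a]\otimes_1\pi$. Its term with $s=t+k$ is at most $\eta(k)[w(x)+\omega_k(x)]$ in absolute value. So $R^\pi$ is a Borel function, its series converges uniformly in $(\pi,a)$, and
\begin{equation}\label{eq:R}
|R^\pi(t,x,a)|\le C_rw(x).
\end{equation}
In particular, $J^\pi$ is well defined with values in $[-\infty,\infty)$.

For a Borel function $\phi\ge0$, the map $a\mapsto P^a\phi(t,x)$ is lower semicontinuous, being the supremum over $L$ of the continuous maps $a\mapsto P^a(\phi\wedge L)(t,x)$. Therefore $c+P^a\phi$ is inf-compact in $a$. We use the following selection theorem.

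\begin{Lemma}[{\cite[Theorem 4.1 and Corollary 4.3]{Rieder}; see \cite[Lemma 3.1]{BH}}]\label{lm:select}
Let $h:\N_0\times\Sc\times A\to(-\infty,\infty]$ be Borel. Suppose that each $h(t,x,\cdot)$ is inf-compact and not identically $\infty$. Then there is a Borel map $a^*$ such that $a^*(t,x)$ minimizes $h(t,x,\cdot)$ for every $(t,x)$.
\end{Lemma}

\section{Existence of equilibria of the original problem}\label{sec:exist}

For $\pi\in\Pi$ and $k\in\N_0$, define the auxiliary cost
\begin{equation}\label{eq:U}
U^\pi_k(t,x):=\sum_{m=0}^\infty\delta(k+m)\,\E^\pi_{t,x}[c_{t+m}],\qquad c_s:=c(s,X_s,\alpha_s).
\end{equation}
This is the cost incurred from $(t,x)$ on, as valued $k$ periods earlier. For a sequence $u=(u_k)_{k\in\N_0}$ of nonnegative Borel functions on $\N_0\times\Sc$, set
\[
G^u_k(t,x,a):=\delta(k)c(t,x,a)+P^au_{k+1}(t,x),\qquad G^u:=(G^u_k)_{k\in\N_0},
\]
\[
H^{\pi,u}:=R^\pi-G^u_0,\qquad E^{\pi,u}(t,x):=\argmax_{a\in A}H^{\pi,u}(t,x,a).
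\]
By the Markov property,
\begin{equation}\label{eq:dev}
J^{\varpi\otimes_1\pi}(t,x)=\int_AH^{\pi,U^\pi}(t,x,a)\,\varpi(da),
\end{equation}
and $u=U^\pi$ solves
\begin{equation}\label{eq:rec}
u_k(t,x)=\int_AG^u_k(t,x,a)\,\pi(t,x)(da),\qquad\forall k,t,x.
\end{equation}
We shall look for a pair $(\pi,u)$ that solves \eqref{eq:rec} and in which $\pi(t,x)$ is concentrated on $E^{\pi,u}(t,x)$. This alone does not give an equilibrium, since \eqref{eq:rec} has solutions other than $U^\pi$. We therefore search in a set on which \eqref{eq:rec} forces $u=U^\pi$.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{as:weight}--\ref{as:cost} hold.
\begin{itemize}
\item[(i)] There is a relaxed equilibrium $\pi^*$ whose pay-off is finite everywhere.
\item[(ii)] If the model is time-homogeneous, $\pi^*$ can be chosen stationary.
\item[(iii)] If $\Sc$ is countable, $\pi^*$ can be chosen pure.
\end{itemize}
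Under (I) with $r\equiv0$, the equilibria constructed satisfy $U_0^{\pi^*}\le\beta^{-1}\inf_{\pi\in\Pi}U_0^\pi$. Under (II), they satisfy $U_0^{\pi^*}\le M^*w$, where $M^*$ depends only on $C_c,C_r,\gamma,b$ and $\delta$.
\end{Theorem}

\begin{Remark}
Parts (ii) and (iii) cannot be combined, because pure stationary equilibria may fail to exist on a finite state space \cite{BHWZ}. Part (iii) shows that this obstruction disappears once policies may depend on time, as they do in \cite{CW}.
\end{Remark}

\begin{Remark}
Here are two models that satisfy (I), with $r\equiv0$, $w\equiv1$ and any summable $\delta$ with bounded present bias.

In the first, $\Sc=\N$. One action moves $x$ to $x+1$, the other moves it to $1$, and $c=x!$. Always resetting has finite cost. No weight dominating $c$ satisfies a drift inequality under both actions.

In the second, $\Sc=A=\R$ and $X_{t+1}=g(X_t)+\alpha_t+\xi_t$, with independent standard normal $\xi_t$. The cost is $h(x)+a^2$, where $g$ and $h\ge0$ are any real Borel functions with $\E[h(\xi_0)+g(\xi_0)^2]<\infty$. The feedback $a=-g(x)$ has finite cost.
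\end{Remark}

\subsection{Proof of Theorem \ref{thm:main}}

Assumptions \ref{as:weight}--\ref{as:cost} are in force throughout. We begin with the set in which $u$ will be sought.

\begin{Lemma}[Invariant bounds]\label{lm:envelope}
There are a Borel function $\oV:\N_0\times\Sc\to[0,\infty)$ and closed convex sets
\[
\Uc(t,x)\subset\big\{z\in\R^{\N_0}:\ \oV(t,x)\ge z_0\ge z_1\ge\dots\ge0\big\}
\]
with the following properties. Call a Borel sequence $u$ admissible if $u(t,x)\in\Uc(t,x)$ for all $(t,x)$. An admissible sequence exists, and every admissible $u$ satisfies:
\begin{itemize}
\item[(a)] If $P^au_1(t,x)<\infty$, then $P^a\oV(t,x)<\infty$.
\item[(b)] $\inf_{a'}G^u_0(t,x,a')<\infty$. If $G_0^u(t,x,a)\le\inf_{a'}G_0^u(t,x,a')+2C_rw(x)$, then $G^u(t,x,a)\in\Uc(t,x)$.
\item[(c)] If $u$ solves \eqref{eq:rec} for some $\pi\in\Pi$, then $u=U^\pi$.
\end{itemize}
In a time-homogeneous model, $\oV$, $\Uc$ and some admissible sequence do not depend on $t$.
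\end{Lemma}

\begin{proof}
Iterating \eqref{eq:rec} gives
\begin{equation}\label{eq:iter}
u_k(t,x)=\sum_{m<n}\delta(k+m)\,\E^\pi_{t,x}[c_{t+m}]+\E^\pi_{t,x}[u_{k+n}(t+n,X_{t+n})].
\end{equation}
For (c), it is thus enough to show that the last term tends to zero as $n\to\infty$.

\medskip\noindent\textbf{Case (I).}
We first recall the classical construction of the value of the $\rho$-discounted problem. Let $V_0:=0$ and $V_{n+1}:=\inf_a\,[c+\rho P^aV_n]$. By induction, $V_n(t,x)\le\sum_{m<n}\rho^m\E^\pi_{t,x}[c_{t+m}]$ for every $\pi$. The right-hand side is at most $\beta^{-1}U_0^\pi(t,x)$, which is finite for some $\pi$. So at each step Lemma \ref{lm:select} shows that the infimum is attained and is a Borel function. The $V_n$ increase to a finite Borel function $V$, and
\begin{equation}\label{eq:Vpi}
V(t,x)\le\sum_{m=0}^\infty\rho^m\,\E^\pi_{t,x}[c_{t+m}]\le\beta^{-1}U^\pi_0(t,x),\qquad\forall\pi\in\Pi.
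\end{equation}
Clearly $V\le c+\rho P^aV$ for all $a$. For fixed $(t,x)$, the sets $\{a:c+\rho P^aV_n\le V\}$ are nonempty, compact and decreasing in $n$. A common point $a^*$ satisfies $c+\rho P^{a^*}V\le V$ by monotone convergence. Hence
\begin{equation}\label{eq:bellman}
V=\min_{a\in A}\,[c+\rho P^aV].
\end{equation}

Put $Z:=0$ if $r\equiv0$, and $Z:=\frac{2C_r}{1-\rho\gamma}\big(w+\frac{\rho b}{1-\rho}\big)$ otherwise. By \eqref{eq:moment} and (I),
\begin{equation}\label{eq:Z}
2C_rw+\rho P^aZ\le Z,\qquad\lim_{n\to\infty}\rho^n\,\E^\pi_{t,x}[Z(X_{t+n})]=0.
\end{equation}
Define $\oV:=V+Z$ and
\[
\Uc(t,x):=\big\{z:\ z_0\le\oV(t,x),\ \ z_{k+1}\le\rho z_k\ \text{ and }\ z_k\ge\beta\rho^kV(t,x)\ \text{ for all }k\big\}.
\]
The sequence $(\rho^kV)_k$ is admissible. Property (a) holds because $u_1\ge\beta\rho V$ and $P^aZ<\infty$.

For (b), the inequalities $\delta(k+1)\le\rho\delta(k)$ and $\delta(k)\ge\beta\rho^k$, together with \eqref{eq:bellman}, give for every action
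\[
G^u_{k+1}\le\rho G^u_k,\qquad G^u_k\ge\beta\rho^k(c+\rho P^aV)\ge\beta\rho^kV.
\]
If $a^*$ attains the minimum in \eqref{eq:bellman}, then $u_1\le\rho\oV$ and \eqref{eq:Z} give
\[
G_0^u(t,x,a^*)+2C_rw\le c(t,x,a^*)+\rho P^{a^*}V+\rho P^{a^*}Z+2C_rw\le\oV.
\]
This proves (b).

For (c), identity \eqref{eq:iter} with $k=0$ shows that $\sum_m\rho^m\E^\pi_{t,x}[c_{t+m}]\le u_0(t,x)/\beta<\infty$. We have $u_{k+n}\le\rho^n\oV$. Applying \eqref{eq:Vpi} at $(t+n,X_{t+n})$, with the same policy $\pi$, we obtain
\[
\E^\pi_{t,x}[u_{k+n}(t+n,X_{t+n})]\le\sum_{m\ge n}\rho^m\,\E^\pi_{t,x}[c_{t+m}]+\rho^n\,\E^\pi_{t,x}[Z(X_{t+n})]\longrightarrow0.
\]

\medskip\noindent\textbf{Case (II).}
Set
\[
q_{k,m}:=\delta(k+m)\prod_{l=k}^{k+m-1}(1-\delta(l)),\qquad\theta_k:=\sum_{m=0}^\infty q_{k,m}=1-\prod_{l=k}^\infty(1-\delta(l)).
\]
By (II), $\theta_1<1$ and $\theta_k\to0$. Let
\[
\bar b:=\frac b{1-\gamma},\qquad b':=\frac{\theta_1\bar b}{1-\theta_1},\qquad M:=\frac{C_c+2C_r}{1-\gamma},\qquad B_k:=M\sum_{m=0}^\infty q_{k,m}(\omega_m+b').
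\]
Since $\delta(0)=1$, we have $B_0=M(w+b')=:\oV$. Note that $q_{k,0}=\delta(k)$, $q_{k,m+1}=(1-\delta(k))q_{k+1,m}$ and $\omega_m\le\gamma^mw+\bar b$. With \eqref{eq:moment}, this gives
\begin{gather}
\delta(k)\oV+(1-\delta(k))P^aB_{k+1}\le B_k,\label{eq:B1}\\
P^aB_1\le M\theta_1(\gamma w+\bar b+b')\le M(\gamma w+b').\label{eq:B2}
\end{gather}
Define $\Uc(t,x):=\{z:0\le z_{k+1}\le z_k\le B_k(x)\text{ for all }k\}$. The zero sequence is admissible. Property (a) holds because $P^a\oV$ is always finite.

By \eqref{eq:B2},
\[
\inf_{a'}G_0^u+2C_rw\le(C_c+2C_r)w+M(\gamma w+b')=\oV.
\]
So an action as in (b) has $G^u_0\le\oV$. Clearly $0\le G^u_{k+1}\le G^u_k$. Since $u_{k+1}\le u_1$, inequality \eqref{eq:B1} yields
\begin{align*}
G^u_k&=\delta(k)(c+P^au_{k+1})+(1-\delta(k))P^au_{k+1}\\
&\le\delta(k)G_0^u+(1-\delta(k))P^aB_{k+1}\le B_k.
\end{align*}
This proves (b). Finally, by \eqref{eq:moment} the last term in \eqref{eq:iter} is at most $M\theta_{k+n}(w(x)+\bar b+b')$, which tends to zero.
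\end{proof}

We now build the domain of the fixed-point map. Set
\[
A_0(t,x):=\{a:c(t,x,a)\le\oV(t,x)\},\qquad K(t,x):=\Pc(A_0(t,x))\times\Uc(t,x).
\]
The set $A_0(t,x)$ is compact, and it is nonempty by Lemma \ref{lm:envelope}(b), since $c\le G^u_0$. Thus $K(t,x)$ is compact, convex and metrizable. Fix continuous functions $g_l:A\to[-1,1]$, $l\in\N$, whose integrals separate the points of $\Pc(A)$. The map
\[
(\varpi,z)\longmapsto\left(\Big(2^{-l}\int_Ag_l\,d\varpi\Big)_{l},\ \Big(\frac{2^{-k}z_k}{1+\oV(t,x)}\Big)_{k}\right)
\]
is affine, continuous and injective on $K(t,x)$. It identifies $K(t,x)$ with a compact convex subset of $\ell^2\times\ell^2$, bounded uniformly in $(t,x)$.

Let $\nu$ be the probability measure on $\N_0\times\Sc$ with $\nu(\{t\}\times dx)=2^{-t-1}\mu(dx)$. Let $\Kc$ be the set of Borel pairs $(\pi,u)$ with $(\pi,u)(t,x)\in K(t,x)$ for all $(t,x)$, where pairs that agree $\nu$-a.e.\ are identified. We regard $\Kc$ as a subset of the separable Hilbert space $L^2(\nu;\ell^2\times\ell^2)$, with the \emph{weak} topology. Since the transitions have densities, the values of $R^\pi$ and $G^u$ at every point depend only on the class of $(\pi,u)$.

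\begin{Lemma}\label{lm:K}
The set $\Kc$ is nonempty, convex, compact and metrizable. If $(\pi^n,u^n)\to(\pi,u)$ in $\Kc$, then for all $s,k\in\N_0$,
\begin{align}
\int\psi\,u^n_k(s,\cdot)\,d\mu&\to\int\psi\,u_k(s,\cdot)\,d\mu,\label{eq:weak.u}\\
\iint\psi(y)h(y,a)\,\pi^n(s,y)(da)\,\mu(dy)&\to\iint\psi(y)h(y,a)\,\pi(s,y)(da)\,\mu(dy).\label{eq:weak.pi}
\end{align}
In \eqref{eq:weak.u}, $\psi$ is any Borel function with $\psi\oV(s,\cdot)\in L^1(\mu)$. In \eqref{eq:weak.pi}, $\psi w\in L^1(\mu)$, and $h$ is Borel, continuous in $a$ and bounded by a multiple of $w(y)$.
\end{Lemma}

\begin{proof}
An admissible sequence and a Borel minimizer of $c$ form an element of $\Kc$. The set is clearly bounded and convex. A norm-convergent sequence in $\Kc$ has a subsequence that converges in $K(t,x)$ for all $(t,x)$ outside a Borel null set. Completing the limit on that set by a fixed element of $\Kc$, we see that $\Kc$ is norm-closed. Hence it is weakly compact and metrizable.

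The functionals in \eqref{eq:weak.u} and \eqref{eq:weak.pi} are affine on $\Kc$. They are norm-continuous, by dominated convergence along a.e.\ convergent subsequences. Their sublevel and superlevel sets are therefore convex and norm-closed, and so weakly closed.
\end{proof}

\begin{Lemma}\label{lm:R}
If $(\pi^n,u^n)\to(\pi,u)$ in $\Kc$ and $a^n\to a$ in $A$, then $R^{\pi^n}(t,x,a^n)\to R^\pi(t,x,a)$ for every $(t,x)$.
\end{Lemma}

\begin{proof}
The series converges uniformly, so it suffices to treat the term with a fixed index $s$. For $s=t$ we use the continuity of $r$. For $s>t$, define
\begin{align*}
\phi^n_s(y)&:=\int_Ar(s,y,a';t,x)\,\pi^n(s,y)(da'),\\
\phi^n_l(y)&:=\int_AP^{a'}\phi^n_{l+1}(l,y)\,\pi^n(l,y)(da'),\qquad t<l<s,
\end{align*}
and define $\phi_l$ in the same way from $\pi$. These functions are bounded by $Cw$, with $C$ independent of $n$. We claim that, for $t<l\le s$,
\begin{equation}\label{eq:phi}
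\int\psi\phi^n_l\,d\mu\to\int\psi\phi_l\,d\mu\qquad\text{whenever }\psi w\in L^1(\mu).
\end{equation}
For $l=s$ this is \eqref{eq:weak.pi}. Suppose that it holds for $l+1$. For any $y$ and any sequence $\tilde a^n\to\tilde a$,
\begin{equation}\label{eq:phi2}
\begin{aligned}
\big|P^{\tilde a^n}\phi^n_{l+1}-P^{\tilde a}\phi_{l+1}\big|(l,y)&\le C\int|p(l,y,\cdot,\tilde a^n)-p(l,y,\cdot,\tilde a)|\,w\,d\mu\\
&\quad+\Big|\int p(l,y,\cdot,\tilde a)(\phi^n_{l+1}-\phi_{l+1})\,d\mu\Big|\longrightarrow0.
\end{aligned}
\end{equation}
Thus $P^{a'}\phi^n_{l+1}(l,y)\to P^{a'}\phi_{l+1}(l,y)$ uniformly for $a'$ in the compact set $A_0(l,y)$, which carries every $\pi^n(l,y)$. By dominated convergence, replacing $\phi^n_{l+1}$ by $\phi_{l+1}$ in the definition of $\phi^n_l$ changes $\int\psi\phi^n_l\,d\mu$ by $o(1)$. Now \eqref{eq:weak.pi} gives \eqref{eq:phi} for $l$.

The term of $R^{\pi^n}(t,x,a^n)$ with index $s$ is $P^{a^n}\phi^n_{t+1}(t,x)$. It converges by \eqref{eq:phi2} with $l=t$.
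\end{proof}

For $(\pi,u)\in\Kc$, the best responses at $(t,x)$ and their costs form the set
\[
N^{\pi,u}(t,x):=\Big\{\Big(\varpi,\int_AG^u(t,x,a)\,\varpi(da)\Big):\ \varpi\in\Pc\big(E^{\pi,u}(t,x)\big)\Big\}.
\]
Although $G^u$ is only lower semicontinuous, the next lemma shows that it is continuous along best responses.

\begin{Lemma}[Stability of best responses]\label{lm:closed}
Let $(\pi^n,u^n)\to(\pi,u)$ in $\Kc$.
\begin{itemize}
\item[(i)] Each $E^{\pi,u}(t,x)$ is a nonempty compact subset of $A_0(t,x)$, on which $G^u(t,x,\cdot)$ takes values in $\Uc(t,x)$. Moreover, $E^{\pi,u}$ has a Borel selector.
\item[(ii)] If $a^n\in E^{\pi^n,u^n}(t,x)$ and $a^n\to a$, then $a\in E^{\pi,u}(t,x)$ and $G^{u^n}_k(t,x,a^n)\to G^u_k(t,x,a)$ for every $k$.
\item[(iii)] $N^{\pi,u}(t,x)$ is a compact convex subset of $K(t,x)$. It contains every limit point of a sequence $(\varpi^n,z^n)\in N^{\pi^n,u^n}(t,x)$.
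\end{itemize}
\end{Lemma}

\begin{proof}
We omit $(t,x)$ from the notation, and write $H^n:=H^{\pi^n,u^n}$ and $H:=H^{\pi,u}$.

\medskip\noindent\textbf{Part (i).}
By \eqref{eq:R} and Lemma \ref{lm:R}, $R^\pi$ is bounded and continuous in $a$. So $-H$ is inf-compact, and it is finite somewhere by Lemma \ref{lm:envelope}(b). Hence $E^{\pi,u}$ is nonempty and compact, and Lemma \ref{lm:select} gives a selector. By \eqref{eq:R}, a maximizer $a$ of $H$ minimizes $G^u_0$ up to $2C_rw(x)$. Thus $G^u(a)\in\Uc$, and $c(a)\le G_0^u(a)\le\oV$.

\medskip\noindent\textbf{Part (ii).}
Let $\chi_L$ be the indicator of $\{\oV\le L\}$. Since $u^n_k\chi_L\le L$, Assumption \ref{as:cont} and \eqref{eq:weak.u} give
\begin{equation}\label{eq:trunc}
P^{a^n}(u^n_k\chi_L)\to P^a(u_k\chi_L),\qquad\forall k,L.
\end{equation}
Letting $L\to\infty$ and using the lower semicontinuity of $c$, we get
\begin{equation}\label{eq:fatou}
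\liminf_nP^{a^n}u^n_1\ge P^au_1,\qquad\liminf_nc(a^n)\ge c(a).
\end{equation}

Take any action $a'$ with $H(a')>-\infty$. Then $P^{a'}u_1<\infty$, so $P^{a'}\oV<\infty$ by Lemma \ref{lm:envelope}(a). We may therefore use \eqref{eq:weak.u} with $\psi=p(t,x,\cdot,a')$. Together with Lemma \ref{lm:R} and \eqref{eq:fatou}, this yields
\[
H(a')=\lim_nH^n(a')\le\liminf_nH^n(a^n)\le\limsup_nH^n(a^n)\le H(a).
\]
So $a$ maximizes $H$. The choice $a'=a$ then shows that $c(a^n)+P^{a^n}u^n_1\to c(a)+P^au_1<\infty$. By \eqref{eq:fatou}, the two summands converge separately.

Subtracting \eqref{eq:trunc} with $k=1$, we find $P^{a^n}(u^n_1(1-\chi_L))\to P^a(u_1(1-\chi_L))$. Since $u^n_{k+1}\le u^n_1$ and $u_{k+1}\le u_1$, another use of \eqref{eq:trunc} gives
\[
\limsup_n\big|P^{a^n}u^n_{k+1}-P^au_{k+1}\big|\le2P^a\big(u_1(1-\chi_L)\big).
\]
The right-hand side tends to zero as $L\to\infty$, which proves (ii).

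\medskip\noindent\textbf{Part (iii).}
Convexity is clear. The inclusion in $K$ follows from (i), because $\Uc$ is compact and convex. Suppose that $(\varpi^n,z^n)\to(\varpi,z)$ along a subsequence. Let $\xi^n$ be the image of $\varpi^n$ under $a\mapsto(a,G^{u^n}(a))$. These measures live on the compact set $A_0\times\Uc$, so a further subsequence converges to some $\xi$.

Each point of the support of $\xi$ is a subsequential limit of points $(a^n,G^{u^n}(a^n))$ with $a^n\in E^{\pi^n,u^n}$. By (ii), it has the form $(a,G^u(a))$ with $a\in E^{\pi,u}$. The first marginal of $\xi$ is $\varpi$, and the mean of its second marginal is $z$. Hence $(\varpi,z)\in N^{\pi,u}$. Applying this to a constant sequence $(\pi^n,u^n)$ shows that $N^{\pi,u}$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to find $(\pi,u)\in\Kc$ such that
\begin{equation}\label{eq:fixed}
(\pi,u)(t,x)\in N^{\pi,u}(t,x),\qquad\forall(t,x)\in\N_0\times\Sc.
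\end{equation}
Indeed, \eqref{eq:rec} then holds, so $u=U^\pi$ by Lemma \ref{lm:envelope}(c). By \eqref{eq:dev}, $\pi$ is a relaxed equilibrium. Moreover $U_0^\pi\le\oV$, so the pay-off is finite. The two bounds in the theorem follow from \eqref{eq:Vpi} in Case (I), and with $M^*=M(1+b')$ in Case (II).

\medskip\noindent\textbf{Part (i).}
Define
\[
\Psi(\pi,u):=\{\zeta\in\Kc:\ \zeta(t,x)\in N^{\pi,u}(t,x)\ \text{ for $\nu$-a.e. }(t,x)\}.
\]
This set is convex. It contains the map
\begin{equation}\label{eq:sel}
(t,x)\mapsto\big([a^*(t,x)],\ G^u(t,x,a^*(t,x))\big),
\end{equation}
where $a^*$ is a Borel selector of $E^{\pi,u}$.

To see that $\Psi$ has a closed graph, let $(\pi^n,u^n)\to(\pi,u)$ and $\zeta^n\to\zeta$ in $\Kc$, with $\zeta^n\in\Psi(\pi^n,u^n)$. By Lemma \ref{lm:closed}(iii), the distance in $\ell^2\times\ell^2$ from $\zeta^n(t,x)$ to $N^{\pi,u}(t,x)$ tends to zero for a.e.\ $(t,x)$. By Mazur's theorem, there are convex combinations $\bar\zeta^n$ of $\{\zeta^m:m\ge n\}$ that converge to $\zeta$ in norm, and hence a.e.\ along a subsequence. The distance to a convex set is a convex function, so the distance from $\bar\zeta^n(t,x)$ to $N^{\pi,u}(t,x)$ also tends to zero. Therefore $\zeta\in\Psi(\pi,u)$.

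By the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}, a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. So some $(\pi,u)\in\Kc$ satisfies \eqref{eq:fixed} outside a Borel $\nu$-null set. Redefine it on that set by \eqref{eq:sel}. This does not change any of the sets $N^{\pi,u}(t,x)$, and \eqref{eq:fixed} now holds everywhere.

\medskip\noindent\textbf{Part (ii).}
The time-independent pairs form a nonempty closed convex subset $\Kc_0$ of $\Kc$. For $(\pi,u)\in\Kc_0$, neither $H^{\pi,u}$ nor $G^u$ depends on time, so \eqref{eq:sel} can be chosen in $\Kc_0$. The argument of Part (i) applies to the correspondence $\Psi\cap\Kc_0$ on $\Kc_0$, with a time-independent null set.

\medskip\noindent\textbf{Part (iii).}
Fix $T\in\N$ and start from any element of $\Kc$. For $t=T,T-1,\dots,0$ in turn, replace its values at time $t$ by those of \eqref{eq:sel}, computed from the current pair. By Lemma \ref{lm:closed}(i), the pair stays in $\Kc$. The functions $H^{\pi,u}(t,\cdot,\cdot)$ and $G^u(t,\cdot,\cdot)$ involve $(\pi,u)$ only at times after $t$. So the resulting pair satisfies
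\[
(\pi^T,u^T)(t,x)=\big([a^T_{t,x}],\ G^{u^T}(t,x,a^T_{t,x})\big),\qquad a^T_{t,x}\in E^{\pi^T,u^T}(t,x),\qquad\forall t\le T,\ x\in\Sc.
\]
Take a subsequence that converges in $\Kc$ to some $(\pi,u)$. Since $\nu$ charges every point, it converges in $K(t,x)$ for every $(t,x)$. For fixed $(t,x)$, let $a$ be a limit point of the actions $a^T_{t,x}\in A_0(t,x)$ along this subsequence. Lemma \ref{lm:closed}(ii) gives $a\in E^{\pi,u}(t,x)$ and $(\pi,u)(t,x)=([a],G^u(t,x,a))$. Thus $\pi$ is pure and \eqref{eq:fixed} holds.
\end{proof}

\section{Existence of regularized equilibria for $\lambda>0$}\label{sec:reg}

Fix a reference measure $\varpi_0\in\Pc(A)$. Let $\KL(\varpi):=\int_A\ln(d\varpi/d\varpi_0)\,d\varpi$ if $\varpi\ll\varpi_0$, and $\KL(\varpi):=\infty$ otherwise. For $\lambda>0$, set
\[
J^\pi_\lambda(t,x):=J^\pi(t,x)-\lambda\,\E^\pi_{t,x}\left[\sum_{s=t}^\infty\delta(s-t)\KL(\pi(s,X_s))\right].
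\]
A \emph{regularized equilibrium} is a policy that satisfies \eqref{eq:def} with $J_\lambda$ in place of $J$.

\begin{Theorem}\label{thm:reg}
Let Assumptions \ref{as:weight} and \ref{as:cont} hold.
\begin{itemize}
\item[(i)] Let $\lambda>0$, and suppose that (I) holds with $J_\lambda$ in place of $J$. Then there is a regularized equilibrium with finite pay-off.
\item[(ii)] Suppose that (II) holds with $\int_Ac\,d\varpi_0$ in place of $\inf_ac$. Then for every $\lambda>0$ there is a regularized equilibrium $\pi$ such that
\[
\E^\pi_{t,x}\left[\sum_{s=t}^\infty\delta(s-t)\big(c_s+\lambda\KL(\pi(s,X_s))\big)\right]\le M^*w(x),\qquad\forall(t,x),
\]
where $M^*$ does not depend on $\lambda$.
\end{itemize}
In a time-homogeneous model these equilibria can be chosen stationary.
\end{Theorem}

\begin{Remark}
In the setting of \cite{CW}, take $c\equiv0$, let $\varpi_0$ be normalized Lebesgue measure, and let $\delta$ be the function $\widetilde\delta$ that discounts the entropy there. Then $J_\lambda$ differs from their regularized pay-off by a constant. Provided that $\widetilde\delta(1)<1$, part (ii) gives the existence statement and the uniform bound of \cite[Theorem 3.1]{CW} without the second weight, the Lipschitz condition or the cone condition. It does not cover the case $\widetilde\delta(1)=1$, which their theorem allows.
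\end{Remark}

\subsection{Proof of Theorem \ref{thm:reg}}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Consider a new model with the Polish action space $\Pc(A)$ and the data
\[
\widehat r:=\int_Ar\,d\varpi,\qquad\widehat p:=\int_Ap\,d\varpi,\qquad\widehat c:=\int_Ac\,d\varpi+\lambda\KL(\varpi),\qquad\varpi\in\Pc(A).
\]
Its pure policies are the elements of $\Pi$, and their pay-offs are $J_\lambda^\pi$. Assumption \ref{as:weight} holds with the same constants.

We check Assumption \ref{as:cont}. The function $\KL$ is nonnegative, inf-compact, and strictly convex where it is finite \cite[Lemma 1.4.3]{DE}. Since $\varpi\mapsto\int c\,d\varpi$ is nonnegative and lower semicontinuous, $\widehat c$ is inf-compact. The function $\widehat r$ is continuous in $\varpi$, because $r$ is bounded and continuous in $a$. If $\varpi^n\to\varpi$, Skorokhod's representation gives random actions $a^n\to a$ with these laws. By bounded convergence,
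\[
\int|\widehat p(t,x,\cdot,\varpi^n)-\widehat p(t,x,\cdot,\varpi)|\,w\,d\mu\le\E\int|p(t,x,\cdot,a^n)-p(t,x,\cdot,a)|\,w\,d\mu\longrightarrow0.
\]

In part (i) the new model satisfies (I). In part (ii) it satisfies (II) with a constant $C_c$ independent of $\lambda$, because $\KL(\varpi_0)=0$. Theorem \ref{thm:main} gives a relaxed equilibrium $\widehat\pi$ of the new model with finite pay-off. It is stationary in the time-homogeneous case, and in part (ii) its cost is at most $M^*w$.

It remains to show that $\widehat\pi$ is pure. Fix $(t,x)$. The pay-off from the new action $\varpi$, followed by $\widehat\pi$, has the form $\int_Ah\,d\varpi-\lambda\KL(\varpi)$, where $h:A\to[-\infty,\infty)$ is Borel and bounded above. Its supremum is finite and is attained by $\widehat\pi(t,x)$-almost every $\varpi$. By strict concavity the maximizer is unique, so $\widehat\pi(t,x)=[\pi(t,x)]$ for some $\pi(t,x)\in\Pc(A)$. The map $\pi$ is Borel, because $\varpi\mapsto[\varpi]$ is a homeomorphism onto its image. Thus $\pi$ is the required regularized equilibrium.
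\end{proof}

\section{Sharpness of the conditions on the discount function}\label{sec:sharp}

The examples below rule out every relaxed equilibrium in the sense of Definition \ref{def:eq}, including time-dependent ones and ones with infinite cost.

\begin{Theorem}\label{thm:sharp}
In each of the following cases there is a time-homogeneous model with no relaxed equilibrium. It has countable $\Sc$, $A=\{0,1\}$ and finite $c$, and it satisfies Assumptions \ref{as:weight} and \ref{as:cont} with $w\equiv1$ and $\gamma=0$. The policy that always plays $0$ has finite pay-off everywhere.
\begin{itemize}
\item[(i)] $\delta$ is positive and does not have bounded present bias. Here one can take $r\equiv0$.
\item[(ii)] $\delta(1)=1$. Here one can arrange that $\min_ac(x,a)=0$ for every $x$.
\end{itemize}
\end{Theorem}

\begin{Corollary}\label{cor:iff}
Let $\delta$ be positive. Consider all models with $r\equiv0$ that satisfy Assumption \ref{as:cont} with $w\equiv1$ and in which some policy has finite cost from each $(t,x)$. The following are equivalent.
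\begin{itemize}
\item[(a)] Every such model has a relaxed equilibrium.
\item[(b)] Every such model with a countable state space has a pure equilibrium.
\item[(c)] $\delta$ has bounded present bias.
\end{itemize}
If $\delta(k)=\int z^kF(dz)$, they hold if and only if $F$ has an atom at the maximum of its support.
\end{Corollary}

\begin{proof}
Combine Theorem \ref{thm:main}, Theorem \ref{thm:sharp}(i) and Remark \ref{rm:discount}.
\end{proof}

\begin{Remark}
The conditions on $\delta$ in (II) are also exactly those needed for Theorem \ref{thm:main}(i). Theorem \ref{thm:sharp}(ii) deals with $\delta(1)=1$. If $\delta$ is not summable, then $c\equiv1$ makes every pay-off infinite. With $\delta\equiv1$, Theorem \ref{thm:sharp}(ii) further shows that the last requirement in (I) cannot simply be deleted.
\end{Remark}

\subsection{Proof of Theorem \ref{thm:sharp}}

In Yablo's paradox \cite{Yablo}, each sentence of an infinite list asserts that all later ones are false. The following version is not resolved by intermediate truth values, which is what we need in order to exclude randomization.

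\begin{Lemma}\label{lm:yablo}
No sequence $(x_n)_{n\in\N_0}$ in $[0,\infty]$ satisfies both of the following for all $n$:
\begin{itemize}
\item[(Y1)] if $x_m>2^{n-m+1}$ for some $m>n$, then $x_n=0$;
\item[(Y2)] if $x_m\le2^{n-m}$ for all $m>n$, then $x_n>1$.
\end{itemize}
\end{Lemma}

\begin{proof}
By (Y2), the sequence is not identically zero. If $x_n>0$, then (Y1) gives $x_m\le2^{(n+1)-m}$ for all $m>n$. In particular $x_{n+1}\le1$. But (Y2), applied to $n+1$, gives $x_{n+1}>1$.
\end{proof}

Both examples have the same skeleton. We choose dates $T_0<T_1<\cdots$ with gaps of at least $2$. There is an absorbing state $\partial$ with no cost or reward, and a state $o_n$ for each $n\in\N_0$. For each pair $n<m$ there is a separate chain of states
\[
z^{nm}_1,\dots,z^{nm}_L,\qquad L=L_{nm}:=T_m-T_n-1,
\]
and we write $z^{nm}_0:=o_m$. At $o_n$, action $1$ leads to $z^{nm}_L$ with a probability $p_{nm}$, for each $m>n$. At $z^{nm}_i$, $i\ge1$, action $1$ is free and leads to $z^{nm}_{i-1}$. Any probability not otherwise assigned goes to $\partial$. The chains will act as amplifiers: a small rise in the cost at $o_m$ makes every self on the chain switch to action $0$, which is expensive for the self at $o_n$.

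Suppose that $\pi$ is a relaxed equilibrium. We examine $o_n$ only at time $T_n$, and $z^{nm}_i$ only at time $T_m-i$. These times agree with the transitions, so we drop them and $\pi$ from the notation in \eqref{eq:U}. Let $e_n$ be the probability of action $1$ at $o_n$, and put
\[
I_n:=\sum_{m>n}p_{nm}\,U_1(z^{nm}_L).
\]
The self at $z^{nm}_i$ assigns the cost $U_1(z^{nm}_{i-1})$ to action $1$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
\textbf{Step 1.} We choose the constants. Let $\kappa_k:=\delta(k+1)/\delta(k)$ and $d(k):=\delta(k)/\rho^k$. By hypothesis $d$ decreases to zero, so $\kappa$ is not constant. Choose $k_0,k_1\in\N_0$ and $\theta>0$ with
\[
\tau:=(1+\theta)\kappa_{k_0}<\kappa_{k_1}.
\]
Set $g:=\kappa_{k_1}-\tau$, $D:=\rho\theta/\tau$ and $\Lambda:=1+2D$. Fix $\eps\in(0,1)$ with $2D(1+\theta)\eps<\theta$. Let $T_0:=0$, and take the gaps so large that
\begin{equation}\label{eq:gap}
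d(T_m-T_{m-1})\le\eps2^{-m}d(k_0),\qquad m\ge1.
\end{equation}
Put $M_n:=\Lambda^n\rho^{-T_n}$ and $p_{nm}:=D\Lambda^{n-m}$. Then
\begin{equation}\label{eq:scale}
\sum_{m>n}p_{nm}=\frac12,\qquad p_{nm}M_m\rho^{L_{nm}+1}=DM_n.
\end{equation}

\medskip\noindent\textbf{Step 2.} We specify the costs. A \emph{bill of size $h$ and maturity $k$}, attached to an action, is an expected cost $h/\delta(k)$ paid $k$ periods later. For $k=0$ it is the cost of the action itself. For $k\ge1$, the action leads with probability $1/2$ into a string of $k$ new uncontrolled states. The last of these costs $2h/\delta(k)$ and is followed by $\partial$. The self who takes the action values the bill at $h$, and a self $j$ periods earlier values it at $h\delta(j+k)/\delta(k)$.

At $o_n$, action $0$ carries a bill of size $(1+\theta)M_n$ and maturity $k_0$. Action $1$ carries a bill of size $M_n$ and maturity $k_1$.

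For the chain $(n,m)$, let
\[
h_-:=M_m(\tau+\eps g2^{n-m}),\qquad h_+:=M_m(\tau+\eps g2^{n-m+1}).
\]
Choose $\sigma\in(0,\rho)$ with $h_+\sigma^L>h_-\rho^L$. By the definition of $\rho$, there is $k$ with $\kappa_k>\sigma$. At $z^{nm}_i$, action $0$ carries a bill of size $h_+\sigma^{i-1}$ and maturity $k$. The numbers $h_\pm,\sigma,k$ depend on $(n,m)$.

There are no other costs. Always playing $0$ incurs at most one bill, so this policy has finite cost.

\medskip\noindent\textbf{Step 3.} We define the sequence $x_n$. For $j\in\N_0$,
\begin{equation}\label{eq:Uo}
U_j(o_n)=(1-e_n)(1+\theta)M_n\frac{\delta(j+k_0)}{\delta(k_0)}+e_nQ_j(n),
\end{equation}
where
\[
Q_j(n):=M_n\frac{\delta(j+k_1)}{\delta(k_1)}+\sum_{m>n}p_{nm}U_{j+1}(z^{nm}_L).
\]
Since $\delta(l+1)\le\rho\delta(l)$ for all $l$, we have $U_{j+1}\le\rho U_j$ and $Q_{j+1}\le\rho Q_j$. The self at $o_n$ compares $(1+\theta)M_n$ with $Q_0(n)=M_n+I_n$. Therefore
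\begin{equation}\label{eq:choice}
I_n>\theta M_n\ \Longrightarrow\ e_n=0,\qquad I_n<\theta M_n\ \Longrightarrow\ e_n=1.
\end{equation}
Define $x_n$ by $U_1(o_n)=M_n(\tau+\eps gx_n)$. By \eqref{eq:Uo}, $U_1(o_n)\ge M_n(\tau+ge_n)$, with equality if $e_n=0$. Thus
\begin{equation}\label{eq:x}
x_n\ge e_n/\eps,\qquad\text{and}\qquad x_n=0\ \text{ if }e_n=0.
\end{equation}

\medskip\noindent\textbf{Step 4.} We verify (Y1). Suppose that $x_m>2^{n-m+1}$ for some $m>n$, and consider the chain $(n,m)$. Then $U_1(z_0)>h_+$. If $U_1(z_{i-1})>h_+\sigma^{i-1}$, the self at $z_i$ strictly prefers action $0$, and so
\[
U_1(z_i)=\kappa_kh_+\sigma^{i-1}>h_+\sigma^i.
\]
By induction, $U_1(z_L)>h_+\sigma^L>\tau M_m\rho^L$. Then \eqref{eq:scale} gives $I_n>\tau DM_n/\rho=\theta M_n$. By \eqref{eq:choice} and \eqref{eq:x}, $x_n=0$.

\medskip\noindent\textbf{Step 5.} We verify (Y2). Suppose that $x_m\le2^{n-m}$ for all $m>n$. Fix $m>n$ and consider the chain $(n,m)$, for which $U_1(o_m)\le h_-$. If the selves at $z_1,\dots,z_{i-1}$ play $1$, then
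\[
U_1(z_{i-1})=U_i(o_m)\le h_-\rho^{i-1}<h_+\sigma^{i-1},
\]
so the self at $z_i$ plays $1$ as well. By induction, $U_1(z_L)=U_{L+1}(o_m)$.

We bound the two terms of \eqref{eq:Uo} for $U_{L+1}(o_m)$. Since $L+1\ge T_m-T_{m-1}$, inequality \eqref{eq:gap} gives
\[
\frac{\delta(L+1+k_0)}{\delta(k_0)}=\rho^{L+1}\frac{d(L+1+k_0)}{d(k_0)}\le\eps2^{-m}\rho^{L+1}.
\]
By \eqref{eq:x}, $e_m\le\eps2^{n-m}$. If $e_m>0$, then action $1$ is optimal at $o_m$, so
\[
Q_{L+1}(m)\le\rho^{L+1}Q_0(m)\le(1+\theta)M_m\rho^{L+1}.
\]
Altogether, $U_1(z^{nm}_L)\le2\eps(1+\theta)2^{n-m}M_m\rho^{L+1}$. Summing over $m$ with the help of \eqref{eq:scale}, we get
\[
I_n\le2D(1+\theta)\eps M_n<\theta M_n.
\]
Hence $e_n=1$ and $x_n\ge1/\eps>1$.

Both (Y1) and (Y2) hold, which contradicts Lemma \ref{lm:yablo}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Take $T_n:=5^n$ and $p_{nm}:=2^{n-m}$. Action $0$ always leads to $\partial$. The reward $r(s,y,a;t,x)$ vanishes for $s>t$, so it matters only to the self who acts. The data that may be nonzero are as follows.
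\[
\begin{array}{l|c|c|c}
\text{state}&\text{action}&c&r\text{ at }s=t\\\hline
o_n&1&2&3\\
z^{nm}_1&0&1&1-2^{n-m+1}\\
z^{nm}_i,\ i\ge2&0&i&5/4
\end{array}
\]
Thus $r$ is bounded, and every state has an action with $c=0$. The self at $o_n$ chooses $e_n=0$ if $I_n>1$, and $e_n=1$ if $I_n<1$. Put $x_n:=U_1(o_n)$. Then $x_n=0$ if $e_n=0$. Since $\delta(1)=1$, we have $x_n\ge2$ if $e_n=1$. For the self who takes it, action $0$ has net cost $2^{n-m+1}$ at $z_1^{nm}$, and $i-5/4$ at $z_i^{nm}$ for $i\ge2$.

Suppose that $x_m>2^{n-m+1}$ for some $m>n$. On the chain $(n,m)$ the self at $z_1$ plays $0$, so $U_1(z_1)=1$. Since $i-5/4<i-1$, induction shows that the self at $z_i$ plays $0$ and that $U_1(z_i)=i$. As $L\ge4\cdot5^{m-1}-1>2^m$, we get $I_n\ge2^{n-m}L>1$. Hence $x_n=0$, and (Y1) holds.

Suppose instead that $x_m\le2^{n-m}$ for all $m>n$. Every net cost of action $0$ on the chain $(n,m)$ exceeds $2^{n-m}$. By induction, all selves on that chain play $1$, and $U_1(z_i)=U_{i+1}(o_m)\le x_m$. Hence $I_n\le\sum_{m>n}4^{n-m}<1$ and $x_n\ge2$. So (Y2) holds too, which contradicts Lemma \ref{lm:yablo}.
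\end{proof}

\end{document}
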